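# Learning Hidden Similarities in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two-point feedback, a bandit learner who is given a tree of similarities can replace the number of actions $K$ by a much smaller effective number. We show that the tree can be dispensed with, and we determine what its absence costs. We define an effective number of actions $\kappa$ for every loss sequence, in hindsight and without structural assumptions. One efficient algorithm, given only $K$ and $T$, has regret $\tilde O(\sqrt{\kappa T}+K^{3/2})$ against adaptive adversaries, and gap-dependent polylogarithmic regret on i.i.d. losses. In particular, it competes with all similarity trees at once. The same algorithm attains the minimax regret under unknown similarities at every horizon $T\ge K$. Up to logarithmic factors, this regret is $\sqrt{KT}$ until $T=K\kappa$, then $(K^3\kappa T)^{1/4}$ until $T=K^3/\kappa$, and $\sqrt{\kappa T}$ afterwards. No fixed number of additional queries per round improves these rates.

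## 1 Introduction

Suppose a retailer has $K$ versions of an advertisement and shows two of them each day to comparable audiences. Many versions are near-substitutes, whose performance rises and falls together as demand changes. Comparing two such versions is almost noiseless, so the problem should be easier than a generic $K$-armed bandit.

Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard (2026) made this precise. Their learner receives a tree over the actions, along with bounds on the loss differences inside each subtree. They show that this information does not help in the worst case under one-point feedback. With two paid queries per round, it gives regret of order $\sqrt{K_{\rm eff}T}$, where $K_{\rm eff}$ can be far below $K$.

The retailer, however, may not know which versions are substitutes. Even a good taxonomy can be violated on exceptional days. We therefore ask: *can similarities be exploited when the learner is told nothing about them, and at what price?* The difficulty is that there are about $K^2$ pairs, each round inspects only one, and every inspection is charged to the regret. Moreover, an adversary can separate two actions as soon as the learner starts to rely on their similarity.

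### 1.1 Contributions

**(1) An algorithm that needs no structure.** We measure the similarity of two actions by the Euclidean distance between their realized loss sequences. The packing numbers of this metric define an effective number of actions $\kappa\le K$. Our algorithm has regret $\tilde O(\sqrt{\kappa T})$ plus a cost for learning the metric, which never exceeds $\tilde O(K^{3/2})$ (Theorem 7). It uses only the difference of the two observed losses.

**(2) The minimax price of hidden similarities.** On sequences with effective number at most $\kappa$, the minimax regret is, up to logarithmic factors (Theorem 10):

| Horizon | $K\le T\le K\kappa$ | $K\kappa\le T\le K^3/\kappa$ | $T\ge K^3/\kappa$ |
|---|---|---|---|
| Regret | $\sqrt{KT}$ | $(K^3\kappa T)^{1/4}$ | $\sqrt{\kappa T}$ |

In the first regime, hidden structure is of no use. In the last, the algorithm matches a lower bound that holds for each individual metric, even if that metric is revealed in advance.

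**(3) Best of both worlds, for all trees at once.** The algorithm recovers the adversarial and i.i.d. guarantees of Eldowa et al. (2026) for every compatible tree, up to logarithmic factors and the learning cost (Corollary 11). It also exploits similarities that hold only on average, where every compatible tree may have $K_{\rm eff}\ge K$.

### 1.2 Related Work

**Known similarity structures.** Lipschitz bandits assume a known metric (Kleinberg et al., 2008). Slivkins (2011) treats stochastic rewards with unknown distances but a known taxonomy. For adversarial losses, Martin et al. (2022) exploit a known tree under semi-bandit feedback. Eldowa et al. (2026) reduce the feedback to two points, and Eldowa and Gaillard (2026) add contexts. Our loss estimator is that of Eldowa et al. (2026), applied to a hierarchy that we learn.

**Unknown similarity structures.** Under full information, Gofer et al. (2013) adapt to hidden duplicates, and Cohen and Mannor (2017) adapt to sup-norm covering numbers of the realized losses. Under one-point feedback, even a small loss range cannot be exploited (Gerchinovitz and Lattimore, 2016). Thune and Seldin (2018) adapt to an unknown range $\varepsilon$ using a free second observation, but their leading term $\varepsilon\sqrt{KT\ln K}$ retains all $K$ actions. Saad et al. (2023) exploit unknown variances of pairwise differences for i.i.d. best-arm identification, with arbitrarily many simultaneous queries. We know of no earlier adversarial two-point guarantee for a hidden tree or metric.

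**Techniques.** We use Prod with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Our elimination layers, sampled at geometric rates, are in the spirit of Lykouris et al. (2018). Our trees are built from random orderings, as in Fakcharoenphol et al. (2004), and pairs are inspected according to the harmonic distribution of Kleinberg (2000). The proof of Lemma 5 uses the harmonic sum familiar from randomized paging (Fiat et al., 1991) and a variant of a graph lemma of Alon et al. (2013).

## 2 Preliminaries

**Online bandit game.** Let $\mathcal A=\{1,\dots,K\}$, with $T\ge K\ge2$. In round $t$, the environment selects $y_t:\mathcal A\to[0,1]$. This choice may depend on the past, but is conditionally independent of the learner's current randomization. The learner plays $m$ actions, observes their losses, and pays their average. Its regret is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\frac1m\sum_{i=1}^m y_t(A_{t,i})-\min_{a}\mathbb E\sum_{t=1}^T y_t(a).
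$$
Unless stated otherwise, $m=2$. For a class $\mathcal Y$ of fixed loss sequences, $\mathfrak R_m(\mathcal Y)$ denotes the minimax regret.

**An effective number of actions in hindsight.** For a symmetric nonnegative function $D$ on pairs of distinct actions, define
$$
\Phi(D)=\max_{S\subseteq\mathcal A,\ |S|\ge2}\ |S|\min_{a\ne b\in S}D(a,b).
$$
This functional is monotone and positively homogeneous. For a loss sequence $y$, set
$$
D_y(a,b)=\sum_{t=1}^T\big(y_t(a)-y_t(b)\big)^2,\qquad \kappa_y=\frac{\Phi(D_y)}{T}\le K .
$$
Let $N_y(r)$ be the largest size of a set whose distinct members all satisfy $D_y(a,b)>r^2$. Then $N_y(r)\le\max\{1,\kappa_yT/r^2\}$ for $r>0$. If the actions have only $k$ distinct loss sequences, then $\kappa_y\le k$ and $N_y(0)=k$.

**Stochastic setting.** Here the vectors $y_t$ are i.i.d., with arbitrary dependence between coordinates, a unique optimal action $a^*$, and gaps $\Delta(a)$. Define
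$$
\kappa_{\rm sto}=\Phi(D_{\rm sto}),\qquad D_{\rm sto}(a,b)=\frac{\mathbb E\,(y_1(a)-y_1(b))^2}{\max\{\Delta(a),\Delta(b)\}} .
$$

**Notation.** Let $\Lambda=5\ln(KT)$, and let $M=2^h$ be the power of two in $[2K,4K)$. Then $h+2\le\Lambda$ and $\sum_{i\le K}1/i\le\Lambda$. The symbol $\lesssim$ hides universal constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

## 3 Lower Bounds: The Price of Not Knowing the Structure

The functional $\Phi$ limits every learner, including one that knows the geometry. This follows from the classical bump construction (Auer et al., 2002; Kleinberg et al., 2008).

**Proposition 1 (Known similarities).** *Let $\rho$ be a pseudometric on $\mathcal A$ with values in $[0,1]$. Let $\mathcal Y_\rho$ be the class of sequences of losses that are $1$-Lipschitz for $\rho$. Then*
$$\mathfrak R_m(\mathcal Y_\rho)\ge\tfrac1{64}\sqrt{\Phi(\rho^2)\,T/m}.$$

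Hiding the geometry creates a second obstruction.

**Proposition 2 (Hidden similarities).** *Let $2\le k\le K$ and $T_*=\min\{T,Kk\}$. Let $\mathcal Y$ consist of the sequences that vanish after round $T_*$ and in which the actions have at most $k$ distinct loss sequences. Then*
$$\mathfrak R_m(\mathcal Y)\ge c_m\sqrt{KT_*}=c_m\min\{\sqrt{KT},\,K\sqrt k\},$$
*where $c_m>0$ depends only on $m$.*

**Intuition.** Split the actions at random into groups of exact duplicates, and hide one slightly better action that belongs to no group. An action can be ruled out by finding its group, which takes about $k$ comparisons. It can also be ruled out by testing its mean, which takes just as long when the advantage is $1/\sqrt k$. The search thus lasts about $Kk$ rounds and costs $K\sqrt k$. Both proofs are in Appendix A.

## 4 Warm-up: Estimating Losses Along a Given Tree

Consider one round with loss function $y$. Suppose we are given:

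- a set $S\subseteq\mathcal A$ of *live* actions;
- a rooted tree with vertex set $S$ and depth at most $2h$;
- positive integer multiplicities $n(a)$ with $\sum_{a\in\mathcal A}n(a)\le M$;
- a *reference action* $A^\circ$.

We want to estimate $y(a)-y(A^\circ)$ for all live $a$.

Lay out cells $1,\dots,M$. Visit $S$ in depth-first preorder, and let each $a$ *own* the next $n(a)$ cells. The remaining cells have no owner. Playing a cell means playing its owner, or $A^\circ$ if it has none. For $0\le j\le h$, split the cells into $2^j$ equal consecutive blocks, and write $i\sim_j i'$ when $i$ and $i'$ share a block.

**Estimation step.** Draw $j\in\{0,\dots,h\}$ and a cell $I$ independently and uniformly. The first action is that of cell $I$. If $j=0$, the second action is $A^\circ$. Otherwise, it is that of a uniform cell $I'\sim_{j-1}I$. Let $g$ be the first loss minus the second, and set
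$$
\hat f(i)=2(h+1)2^j\,\mathbb 1\{i\sim_jI\}\,g,\qquad z(a)=\frac1{n(a)}\sum_{i\text{ owned by }a}\hat f(i).
$$
This step is executed with probability $1/2$. When it is not, we set $z=0$.

**Lemma 3.** *Let $U=\frac1M\sum_{a\in S}n(a)z(a)^2$, and let $W$ be the sum of $(y(a)-y(b))^2$ over the edges of the tree. Then $|z(a)|\le2(h+1)M$ and $U\le4(h+1)^2M$. For all $a,o\in S$,*
$$
\mathbb E z(a)=y(a)-y(A^\circ),\qquad \mathbb E U\le4(h+1)^2\Big(16hW+2\big(y(o)-y(A^\circ)\big)^2\Big).
$$

The bound on $\mathbb EU$ does not depend on the multiplicities. We can therefore give more cells to actions whose estimates have been noisy. The proof is in Appendix B.

## 5 Learning the Tree

We now need shallow trees with small $W$, on a live set that may shrink over time. Let $\pi$ be the distribution on unordered pairs of distinct actions with $\pi(a,b)\propto1/|a-b|$. The numbering of the actions is arbitrary and need not reflect any similarity. With $P(a,b)=K|a-b|$, we have
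$$1\le1/\pi(a,b)\le\Lambda P(a,b).\tag{1}$$
We maintain symmetric scores $C(a,b)$, initially equal to $1/\pi(a,b)$.

**Probe step.** Draw $\{a,b\}\sim\pi$ and play both actions, replacing any that is not live by $A^\circ$. If both are live, add $(y(a)-y(b))^2/\pi(a,b)$ to $C(a,b)$. Note that a probe at most doubles a score.

**Drawing a tree.** For $a\in S$ and $j\ge0$, define
$$B_j(a)=\{a\}\cup\{b\in S\setminus\{a\}:C(a,b)<2^j\}.$$
Order $S$ uniformly at random, and make its first element the root. For any other $a$, take the smallest $j$ such that $a$ is not first in $B_j(a)$. The parent of $a$ is the first element of that set. Redraw the ordering until the depth is at most $2h$.

For distinct $a,b\in S$ with $2^{j-1}\le C(a,b)<2^j$, put
$$x(a,b)=\frac1{|B_{j-1}(a)|\,|B_j(a)|}.$$

**Lemma 4.** *Each ordering is accepted with probability at least $1/2$. In the accepted tree, $b$ is the parent of $a$ with probability at most $2x(a,b)$.*

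The next lemma bounds the total cost of these trees. It is deterministic, which is why adaptive adversaries cause no difficulty.

**Lemma 5.** *Let $\mathcal A=S_1\supseteq\dots\supseteq S_\tau$. Let $C_1,\dots,C_{\tau+1}$ be symmetric scores with $1\le C_t\le C_{t+1}\le2C_t$ and $C_{\tau+1}<2^J$ for an integer $J$. Define $x_t$ from $(S_t,C_t)$. Then*
$$
\sum_{t=1}^{\tau}\sum_{a\ne b\in S_t}x_t(a,b)\big(C_{t+1}(a,b)-C_t(a,b)\big)\le4J\Lambda^2\,\Phi(C_{\tau+1}),
$$
*where the inner sum is over ordered pairs.*

Because probes are sparse, the scores may exceed the true squared distances by a multiple of $P$. This error becomes the learning cost in our regret bound.

**Lemma 6.** *Let $D$ be symmetric and nonnegative, $\lambda>0$ and $r\ge0$. Let $N$ be the largest size of a set with pairwise $D>r^2$. Then*
$$\Phi(D+\lambda P)\le\max\{2\Phi(D),\ 2Kr^2,\ 4\lambda K^2N\}.$$

The three proofs are in Appendix C.

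## 6 Two-Point Feedback with Unknown Similarities

It remains to pay for the probes and estimation steps. We run $H=\lceil\log_2T\rceil$ copies of the above procedure, called *explorers*, and use explorer $\ell$ with probability $2^{-\ell}$. Each action has a rank and is live for the explorers whose index is at least that rank.

An action that falls well behind the reference is *demoted* to the next rank, which roughly halves its exploration cost. Its estimates become noisier, but the deficit it has already accumulated absorbs the extra error. Demotions therefore never need to be undone, so the live sets only shrink, as Lemma 5 requires.

**Algorithm 1.** *Input:* $K,T$. Set $\beta=4(h+1)M$ and start a phase.

At the start of each phase, set $\mathrm{rk}(a)=1$, $w(a)=1$, $Q^\ell(a)=0$ and $C^\ell=1/\pi$, for all $a\in\mathcal A$ and $1\le\ell\le H$. In each round $t$:

1. Let $S^\ell=\{a:\mathrm{rk}(a)\le\ell\}$ and $n^\ell(a)=2^{\lfloor Q^\ell(a)/\beta^2\rfloor}$. Draw $A^\circ\sim p_t$, where $p_t(a)\propto2^{-\mathrm{rk}(a)}w(a)$.
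2. Select explorer $\ell$ with probability $2^{-\ell}$. With the remaining probability $2^{-H}$, play $A^\circ$ twice and end the round.
3. With probability $1/2$, perform a probe step with $(S^\ell,C^\ell)$ and set $z=0$. Otherwise, draw a tree from $(S^\ell,C^\ell)$ and obtain $z$ from an estimation step with multiplicities $n^\ell$.
4. For each $a\in S^\ell$, add $z(a)^2$ to $Q^\ell(a)$.
5. For each $a$ of rank exactly $\ell$, multiply $w(a)$ by $1-z(a)/\beta$. If now $w(a)<e^{-13\Lambda}$ and $\ell<H$, demote $a$ by setting $\mathrm{rk}(a)=\ell+1$ and $w(a)=1$.
6. If $\sum_{a\in\mathcal A}2^{\lfloor Q^\ell(a)/\beta^2\rfloor}>M$, explorer $\ell$ *overflows*. Double $\beta$ and start a new phase.

Step 6 ensures that the multiplicities fit in the $M$ cells. Lemma 3 gives $|z(a)|\le\beta/2$, so the weights stay positive. Each round takes expected time polynomial in $K$ and $\ln T$.

**Theorem 7.** *Against any adaptive adversary, Algorithm 1 satisfies*
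$$
\mathrm{Reg}_T\lesssim\Lambda^6\ \mathbb E\Big[\sqrt{\kappa_yT}+\inf_{r\ge0}\Big(r\sqrt K+K\sqrt{N_y(r)}\Big)\Big].
$$
*In the stochastic setting, it also satisfies*
$$\mathrm{Reg}_T\lesssim\Lambda^9\kappa_{\rm sto}+\Lambda^6K^{3/2}.$$

Taking $r=0$ bounds the infimum by $K^{3/2}$.

Both bounds follow from two facts about a single phase. Let $\mathbb E_t$ denote expectation given the past. For the adversarial bound, it also conditions on $y_t$. Number the rounds of the phase from $1$, and write
$$
\mu_t=\mathbb E_ty_t,\qquad v_t(a,b)=\mathbb E_t\big(y_t(a)-y_t(b)\big)^2,\qquad R=\Lambda\beta,
$$
$$
e_t(a)=\mu_t(a)-\langle p_t,\mu_t\rangle,\qquad X_t(a)=\sum_{s\le t}e_s(a).
$$
A subscript $t$ on a state variable denotes its value at the start of round $t$. The next two lemmas hold for all phases on one event of probability at least $1-1/T$.

**Lemma 8 (Regret of a phase).** *For all $t$, $a$ and $\ell$:*

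(a) *$X_t(a)\ge-10R$, and $X_t(a)>0$ if $a$ is demoted in round $t$.*

(b) *If $a\in S_t^\ell$, then $X_t(a)\le34\cdot2^\ell R$.*

(c) *Over the whole phase, $\sum_t\big(\mathbb E_t\frac{y_t(A_{t,1})+y_t(A_{t,2})}2-\mu_t(a)\big)\le(10+39H)R$.*

**Lemma 9 (End of a phase).** *If explorer $\ell$ overflows, then*
$$\beta^2\lesssim\Lambda^6\,\Phi(D^\ell+2\Lambda^2P)+\Lambda^2G^\ell,$$
*where, with sums over the phase,*
$$
D^\ell(a,b)=2^{-\ell}\sum_{t:\ a,b\in S_t^\ell}v_t(a,b),\qquad G^\ell=\sum_{t:\ S_t^\ell\ne\emptyset}\ \min_{o\in S_t^\ell}\sum_ap_t(a)v_t(a,o).
$$

So a phase costs $\tilde O(\beta)$, and $\beta$ doubles only when the geometry of the losses requires it. Appendix D proves both lemmas and Theorem 7.

## 7 Application: Minimax Rates and Hidden Trees

The learning cost in Theorem 7 matches the obstruction of Proposition 2.

**Theorem 10.** *Fix $m\ge2$. The following rates hold with constants depending only on $m$. Algorithm 1 attains all of them without knowing the parameters of the class.*

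(a) *For $2\le\kappa\le K$,*
$$
\mathfrak R_m(\{y:\kappa_y\le\kappa\})=\begin{cases}\tilde\Theta(\sqrt{KT})&\text{if }K\le T\le K\kappa,\\ \tilde\Theta\big((K^3\kappa T)^{1/4}\big)&\text{if }K\kappa\le T\le K^3/\kappa,\\ \tilde\Theta(\sqrt{\kappa T})&\text{if }T\ge K^3/\kappa.\end{cases}
$$

(b) *Let $2\le k\le K$ and $\sigma\in[0,1]$. Let $\mathcal Y_{k,\sigma}$ contain the sequences for which $\mathcal A$ can be split into at most $k$ groups, within which losses differ by at most $\sigma$ in every round. Then*
$$
\mathfrak R_m(\mathcal Y_{k,\sigma})=\tilde\Theta\Big(\min\big\{\sqrt{KT},\ \sqrt{kT}+\sigma\sqrt{KT}+K\sqrt k\big\}\Big).
$$

Part (b) is the two-level model of Eldowa et al. (2026) with the tree hidden. With the tree known, their bound is $O(\sqrt{kT}+\sigma\sqrt{KT})$. Hiding the tree therefore adds $K\sqrt k$, until the unstructured rate is reached.

Now consider their general model. A tree has level sets $V_0,\dots,V_L=\mathcal A$ and scales $\sigma_1\ge\dots\ge\sigma_L$. The losses are *compatible* with it if $|y_t(a)-y_t(b)|\le\sigma_j$ whenever $a$ and $b$ share an ancestor at level $j-1$. For a node $u$, let $\Delta(u)$ be the smallest gap below it. Their two-point bounds involve quantities at least as large as
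$$
K_{\rm eff}=\Big(\sum_j\sigma_j\sqrt{|V_j|}\Big)^2,\qquad K^{\rm sto}_{\rm eff}=\Bigg(\sum_j\sigma_j\sqrt{\sum_{u\in V_j:\,\Delta(u)>0}\frac1{\Delta(u)}}\Bigg)^2 .
$$

**Corollary 11.** *For every tree with which the losses are almost surely compatible, Algorithm 1 has regret $\tilde O(\sqrt{K_{\rm eff}T}+K^{3/2})$. In the stochastic setting, its regret is also $\tilde O(K^{\rm sto}_{\rm eff}+K^{3/2})$.*

Both proofs are in Appendix E.

**Hidden metrics.** On $\mathcal Y_\rho$ we have $\kappa_y\le\Phi(\rho^2)$. By Proposition 1, once $T\ge K^3/\Phi(\rho^2)$, Algorithm 1 is within logarithmic factors of the best learner that knows $\rho$. This holds for every $\rho$. For example, if the losses are $1$-Lipschitz in an unknown embedding of the actions in $[0,1]^2$, then $\kappa_y=O(1)$ and the regret is $\tilde O(\sqrt T+K^{3/4}T^{1/4})$.

**Similarities that no tree captures.** Suppose that in each round all actions have the same loss, except for one outlier that differs by $1$. If each action is the outlier at least once, every compatible tree has $K_{\rm eff}\ge K$. Yet any $s$ actions include two that are outliers at most $2T/s$ times in total, so $\kappa_y\le2$.

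**Limitations.** Our logarithmic factors are much larger than those available with a known tree. Our stochastic bound assumes i.i.d. losses, whereas Eldowa et al. allow a more general condition. Finally, we do not determine the price of hiding the labels of each particular deep tree when $T<K^3/\kappa$.

## References

- N. Alon, N. Cesa-Bianchi, C. Gentile, Y. Mansour. From bandits to experts: a tale of domination and independence. NeurIPS, 2013.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- A. Cohen, S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.
- K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
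- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. J. Algorithms, 1991.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- E. Gofer, N. Cesa-Bianchi, C. Gentile, Y. Mansour. Regret minimization for branching experts. COLT, 2013.
- J. Kleinberg. The small-world phenomenon: an algorithmic perspective. STOC, 2000.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
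- M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML, 2022.
- E. M. Saad, G. Blanchard, N. Verzelen. Covariance adaptive best arm identification. NeurIPS, 2023.
- A. Slivkins. Multi-armed bandits on implicit metric spaces. NeurIPS, 2011.
- T. S. Thune, Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.

## Appendix A. Proofs of Section 3

It suffices to lower bound the regret for a random oblivious sequence supported on the class. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\delta))\le4\delta^2$, valid for $\delta\le1/4$.

**Proof of Proposition 1.** Let $S$ attain $\Phi(\rho^2)=s\varepsilon^2$, where $s=|S|$ and $\varepsilon$ is the minimum distance in $S$. We may assume $\varepsilon>0$. Given independent bits $\xi_t(u)$, $u\in S$, define the $1$-Lipschitz loss
$$y_t(a)=\min\Big\{\varepsilon/2,\ \min_{u:\,\xi_t(u)=0}\rho(a,u)\Big\}.$$
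Assign each $a$ to a nearest point $u(a)\in S$. All other points of $S$ are at distance at least $\varepsilon/2$ from $a$. So $y_t(a)$ depends only on $\xi_t(u(a))$, and $y_t(a)\ge\frac\varepsilon2\xi_t(u(a))$, with equality on $S$.

Let $F_u$ be the number of plays assigned to $u$, divided by $m$. When all bits are fair, some $u$ has $\mathbb EF_u\le T/s$. Lower the mean of its bits by $\delta=\frac18\sqrt{s/(mT)}$. The divergence between the two transcripts is at most $4\delta^2mT/s=1/16$, so their total variation distance is at most $1/4$. In the new environment $\mathbb EF_u\le3T/4$, and the regret is at least $\frac\varepsilon2\cdot\delta\cdot\frac T4$. ∎

**Proof of Proposition 2.** Suppose first that $K<32m^2$. In round one, give loss $0$ to a uniformly random action and loss $1$ to the others. Use zero losses afterwards. The regret is at least $1/2$, which suffices because $\sqrt{KT_*}\le K^{3/2}$ is bounded in terms of $m$.

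Otherwise, set
$$
T_0=\min\Big\{T,\Big\lfloor\frac{K(k-1)}{32m^2}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{4mT_0}K\Big\rfloor,\qquad\delta=\frac1{16\sqrt{n+1}} .
$$
Then $n\le(k-1)/(8m)$ and $n\le T_0/2$. All losses vanish after round $T_0\le T_*$.

Under $\mathbb P_0$, each action receives an independent uniform label in $\{1,\dots,k-1\}$. In each round up to $T_0$, each label draws a fair bit, which is the loss of all actions carrying it. Some action $a$ is played in at most $mT_0/K$ of these rounds in expectation. Let $E$ be the event that it is played in at most $n$ of them. Markov's inequality gives $\mathbb P_0(E)\ge3/4$.

Under $\mathbb P_1$, action $a$ instead draws its own independent fair bits. Under $\mathbb P_2$, it draws its own bits with mean $\frac12-\delta$. Stop the transcript at time $T_0$, or just before the feedback of the $(n+1)$-th round in which $a$ is played, whichever comes first. The stopped transcript determines $E$.

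Given the labels, observations have the same law under $\mathbb P_0$ and $\mathbb P_1$ unless $a$ is played alongside another action with the same label. The transcripts can thus be coupled to agree until this first happens. Under $\mathbb P_1$, the label of $a$ is independent of the transcript and the other labels jointly. So the coupling fails with probability at most $n(m-1)/(k-1)\le1/8$.

The divergence between the stopped transcripts under $\mathbb P_1$ and $\mathbb P_2$ is at most $4n\delta^2\le1/64$, so their total variation distance is at most $1/8$. Hence $\mathbb P_2(E)\ge1/2$, and the regret under $\mathbb P_2$ is at least
$$\tfrac12\delta(T_0-n)\ge\frac{T_0}{64\sqrt{n+1}} .$$
Under $\mathbb P_2$ there are at most $k$ distinct loss sequences. The claim follows from $T_0\ge T_*/(128m^2)$ and $n+1\le5mT_*/K$. ∎

## Appendix B. Proofs of Section 4

**Proof of Lemma 3.** The bound on $|z(a)|$ is immediate. By Jensen's inequality, an estimation step satisfies
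$$U\le\frac1M\sum_i\hat f(i)^2=4(h+1)^22^jg^2,\tag{2}$$
which gives the bound on $U$.

Let $f(i)$ be the loss of playing cell $i$. Let $f_j(i)$ be the average of $f$ over the level-$j$ block of $i$, and put $f_{-1}=y(A^\circ)$. An estimation step at level $j$ occurs with probability $1/(2h+2)$, and contributes $f_j(i)-f_{j-1}(i)$ to $\mathbb E\hat f(i)$. Summing over $j$ gives $\mathbb E\hat f(i)=f(i)-y(A^\circ)$, so $z$ is unbiased.

Let $\mathcal V$ be the largest sum of squared consecutive increments along a subsequence of $(f(1),\dots,f(M),y(A^\circ))$. For $j\ge1$, the squared oscillations of $f$ over the $2^{j-1}$ blocks of level $j-1$ sum to at most $\mathcal V$. Hence $2^j\,\mathbb E[g^2\mid j]\le2\mathcal V$. This also holds for $j=0$, so (2) gives $\mathbb EU\le4(h+1)^2\mathcal V$.

To bound $\mathcal V$, take any subsequence and join its consecutive owners by tree paths. Each path has at most $4h$ edges. Each edge lies on at most two of these paths, because a subtree occupies an interval in preorder. By Cauchy–Schwarz, these increments contribute at most $8hW$.

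At most one other increment is nonzero, namely the one from an owner to $A^\circ$. Passing through $o$ bounds its square by $8hW+2(y(o)-y(A^\circ))^2$. ∎

## Appendix C. Proofs of Section 5

**Proof of Lemma 4.** Consider an ordering $a_1,a_2,\dots$ before the rejection test. Suppose $2^{j-1}\le C(a,b)<2^j$. Then $b$ is the parent of $a$ exactly when $b$ is first in $B_j(a)$ and $a$ is first in $B_{j-1}(a)$. Since $B_{j-1}(a)\subseteq B_j(a)\setminus\{b\}$, these events are independent. Their intersection has probability $x(a,b)$.

We show by induction that
$$\mathbb E\big[2^{\mathrm{depth}(a_i)}\mid a_i,a_{i+1},\dots\big]\le i.$$
This is clear for $i=1$. For $i>1$, the conditioning determines a nonempty set of predecessors of $a_i$ whose first element is its parent. The predecessors are still uniformly ordered, so the position of the parent has mean at most $i/2$. The event that this position equals $i'$ is determined by $a_{i'},a_{i'+1},\dots$. The induction hypothesis therefore bounds the expectation by $2\cdot i/2=i$.

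By Markov's inequality and a union bound, the depth exceeds $2h$ with probability at most $K^2/4^h\le1/4$. Conditioning on acceptance thus at most doubles each probability. ∎

**Proof of Lemma 5.** Fix $1\le j\le J$, and consider the terms with $2^{j-1}\le C_t(a,b)<2^j$. Assume there is at least one. Let $\alpha\ge2$ be the largest size of a set with pairwise $C_{\tau+1}\ge2^{j-1}$. Then
$$\alpha\,2^{j-1}\le\Phi(C_{\tau+1}).\tag{3}$$

Fix $a$. While $a$ is live, the sets $B_{t,j}(a)$ and $B_{t,j-1}(a)$ defined from $(S_t,C_t)$ shrink with $t$. Let $s(a)$ be the size of $B_{t,j-1}(a)$ in the last round in which $a$ is live.

List the members of $B_{1,j}(a)$ by the last such round in which they belong to $B_{t,j}(a)$, latest first. Whenever the $i$-th member $b$ is present, $|B_{t,j}(a)|\ge i$. So $x_t(a,b)\le1/(i\,s(a))$ in the terms under consideration. The corresponding increments of $C(a,b)$ sum to at most $2^{j+1}$, because a score at most doubles in one round. The contribution of $a$ is therefore at most $2^{j+1}\Lambda/s(a)$.

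We claim that at most $\alpha s$ actions have $s(a)\le s$. Among these actions, select one whose last live round is earliest, and call it $a$. Delete it together with every remaining $b$ such that $C_{\tau+1}(a,b)<2^{j-1}$. All deleted actions belong to $B_{t,j-1}(a)$ in the last live round of $a$, so at most $s$ are deleted. Repeat until none remain. The selected actions have pairwise scores at least $2^{j-1}$, so there are at most $\alpha$ of them. This proves the claim.

The $i$-th smallest value of $s(\cdot)$ is thus at least $i/\alpha$, and $\sum_a1/s(a)\le\alpha\Lambda$. By (3), scale $j$ contributes at most $2^{j+1}\alpha\Lambda^2\le4\Lambda^2\Phi(C_{\tau+1})$. Summing over $j$ completes the proof. ∎

**Proof of Lemma 6.** Take $S$ with $|S|\ge2$, and let $2u$ be the minimum of $D+\lambda P$ over its pairs. If $u\le r^2$, then $2u|S|\le2Kr^2$.

Otherwise, cut $\{1,\dots,K\}$ into windows of $\lfloor u/(\lambda K)\rfloor+1$ consecutive indices, the last possibly shorter. There are at most $\lceil\lambda K^2/u\rceil$ windows. Two members of $S$ in the same window have $\lambda P\le u$, and hence $D\ge u>r^2$.

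If $u\ge\lambda K^2$, there is only one window, so $2u|S|\le2\Phi(D)$. If not, there are at most $2\lambda K^2/u$ windows, each holding at most $N$ members of $S$. Then $2u|S|\le4\lambda K^2N$. ∎

## Appendix D. Proofs of Section 6

### D.1 The good event

We use two standard bounds, each valid for all partial sums simultaneously. If $Z_t\in[0,B]$ is adapted, each of
$$\sum Z_t\le2\sum\mathbb E_tZ_t+B\Lambda,\qquad\sum\mathbb E_tZ_t\le2\sum Z_t+2B\Lambda\tag{4}$$
fails with probability at most $e^{-\Lambda}$. If $u_t\in[-\frac12,\frac12]$ is adapted, then
$$\Big|\sum(u_t-\mathbb E_tu_t)\Big|\le\sum u_t^2+\Lambda\tag{5}$$
fails with probability at most $2e^{-\Lambda}$. Both follow from Ville's inequality for nonnegative supermartingales. For (4), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For (5), use $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$.

Fix a phase. Let $u_t^\ell(a)=z(a)/\beta$ if explorer $\ell$ is selected and $\mathrm{rk}_t(a)=\ell$, and let $u_t^\ell(a)=0$ otherwise. Lemma 3 gives
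$$\mathbb E_tu_t^\ell(a)=\mathbb 1\{\mathrm{rk}_t(a)=\ell\}\,2^{-\ell}e_t(a)/\beta.\tag{6}$$
By the definition of $p_t$, we have $\sum_a2^{-\mathrm{rk}_t(a)}w_t(a)e_t(a)=0$. So the multiplicative updates preserve $\sum_aw(a)$ in conditional expectation. A demotion decreases $w(a)+H-\mathrm{rk}(a)$.

Thus $\sum_a\big(w(a)+H-\mathrm{rk}(a)\big)$ is a nonnegative supermartingale, starting at $KH\le e^\Lambda$. With probability at least $1-e^{-\Lambda}$, all weights remain at most $e^{2\Lambda}$.

Let $U_t^\ell$ be the quantity $U$ of Lemma 3 if explorer $\ell$ is selected, and zero otherwise. Define $x_t^\ell$ from $(S_t^\ell,C_t^\ell)$, and let
$$Y_t^\ell=\sum_{a\ne b\in S_t^\ell}x_t^\ell(a,b)\big(C_{t+1}^\ell(a,b)-C_t^\ell(a,b)\big).$$
In the last round of the phase, $C^\ell_{t+1}$ is read before the restart. By (1), $Y_t^\ell\in[0,2\Lambda K^2]$.

The *good event* requires the following in every phase:

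- all weights are at most $e^{2\Lambda}$;
- (5) holds for each sequence $u^\ell(a)$;
- the first bound in (4) holds for each $U^\ell$ and for the increments of each $C^\ell(a,b)$;
- the second bound in (4) holds for each $Y^\ell$.

There are at most $T$ phases, and each starts at a stopping time. The failure probability is therefore at most $3K^2HTe^{-\Lambda}\le1/T$. From now on we work on the good event.

### D.2 Proof of Lemma 8

Consider an initial segment of the rounds in which $a$ has rank $\ell$. Let $\Sigma$ be the sum of $e_t(a)$ over this segment. Let $w$ be the weight of $a$ at its end, before any reset.

At the start of every round, $n^\ell(a)\le M$, so $Q^\ell(a)<(h+1)\beta^2$. One round adds at most $\beta^2/4$. Hence $\sum_tu_t^\ell(a)^2\le h+2\le\Lambda$. Combining (5), (6) and $|\ln(1-u)+u|\le u^2$ for $|u|\le\frac12$ gives
$$\big|\ln w+2^{-\ell}\Sigma/\beta\big|\le3\Lambda .$$
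For $\ell<H$, we have $-14\Lambda\le\ln w\le2\Lambda$, and therefore
$$-5\cdot2^\ell R\le\Sigma\le17\cdot2^\ell R.\tag{7}$$
For $\ell=H$, (7) holds because $|\Sigma|\le T\le2^H$. If the segment ends with a demotion, then $\ln w<-13\Lambda$, so
$$\Sigma\ge10\cdot2^\ell R.\tag{8}$$

At rank $1$, (7) gives $X_t(a)\ge-10R$. At rank $\ell\ge2$, every completed rank contributes positively by (8). Rank $\ell-1$ alone contributes at least $5\cdot2^\ell R$, which offsets the lower bound in (7). At a demotion, all contributions are positive. This proves (a). Summing the upper bounds in (7) over ranks up to $\ell$ proves (b).

For (c), the sampling rules give
$$
\mathbb E_t\frac{y_t(A_{t,1})+y_t(A_{t,2})}2=\langle p_t,\mu_t\rangle+\sum_{\ell=1}^H2^{-\ell}\sum_{b\in S_t^\ell}q_t^\ell(b)\,e_t(b),
$$
where
$$q_t^\ell(b)=\frac14\sum_{b'\ne b}\pi(b,b')+\frac{2h+1}{4h+4}\cdot\frac{n_t^\ell(b)}M .$$
The first term accounts for probes. The second accounts for estimation steps, in which each played cell is marginally uniform. Each $q_t^\ell(b)$ is nondecreasing in $t$, and $\sum_{b\in\mathcal A}q_t^\ell(b)\le1$ in every round.

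Let $\tau_b$ be the last round with $b\in S^\ell_{\tau_b}$, and set $q_0^\ell=0$. Summation by parts, followed by (a) and (b), gives
$$
\sum_{t\le\tau_b}q_t^\ell(b)e_t(b)=\sum_{t\le\tau_b}\big(q_t^\ell(b)-q_{t-1}^\ell(b)\big)\big(X_{\tau_b}(b)-X_{t-1}(b)\big)\le39\cdot2^\ell R\,q_{\tau_b}^\ell(b).
$$
By monotonicity, $\sum_bq^\ell_{\tau_b}(b)\le1$. So each explorer contributes at most $39R$. Finally, $\sum_t(\langle p_t,\mu_t\rangle-\mu_t(a))\le10R$ by (a). ∎

### D.3 Proof of Lemma 9

We drop the superscript $\ell$ on the state variables and on $U_t$ and $Y_t$.

*An overflow requires large variance.* Let $\phi(a)=2^{Q(a)/\beta^2}$, so that $n(a)\le\phi(a)\le2n(a)$. Since $2^u\le1+u$ on $[0,1]$, round $t$ increases $\sum_a\phi(a)$ by at most $2MU_t/\beta^2$. This sum starts at $K\le M/2$ and exceeds $M$ at an overflow. Hence
$$\sum_tU_t>\beta^2/4.\tag{9}$$

*The scores remain small.* The increments of $C(a,b)$ lie in $[0,1/\pi(a,b)]$, and their conditional means sum to $D^\ell(a,b)/2$. By (4) and (1), the final scores are at most
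$$D^\ell+(1+\Lambda)/\pi\le D^\ell+2\Lambda^2P .$$
Write $\Psi=\Phi(D^\ell+2\Lambda^2P)$. Taking $S=\mathcal A$ in the definition of $\Phi$ shows that $\Psi\ge2\Lambda^2K^2$.

All scores are at most $(T+1)\Lambda K^2$, so Lemma 5 applies with $J\lesssim\Lambda$. It gives $\sum_tY_t\lesssim\Lambda^3\Psi$. By (4),
$$2^{-\ell-1}\sum_t\sum_{a\ne b\in S_t}x_t(a,b)v_t(a,b)=\sum_t\mathbb E_tY_t\lesssim\Lambda^3\Psi.\tag{10}$$

*Small scores imply small variance.* Given the past, the tree and the reference action are drawn independently of $y_t$. Lemmas 3 and 4 therefore give
$$\sum_t\mathbb E_tU_t\lesssim\Lambda^3\sum_t\mathbb E_tY_t+\Lambda^2G^\ell .$$
With (4) and (10), this yields $\sum_tU_t\lesssim\Lambda^6\Psi+\Lambda^2G^\ell+\Lambda^3K$. The first term absorbs the last, and (9) completes the proof. ∎

### D.4 Proof of Theorem 7

We first record a chaining bound:
$$\sum_{t=1}^T\max_{a,b}\big(y_t(a)-y_t(b)\big)^2\le2h^2\,\Phi(D_y).\tag{11}$$
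Order the actions $a_1,\dots,a_K$ so that each is as far as possible from the set of its predecessors, in the pseudometric $\sqrt{D_y}$. For $i\ge2$, call this distance $\delta_i$. The $\delta_i$ are nonincreasing, so $i\delta_i^2\le\Phi(D_y)$.

For $2^{j-1}<i\le2^j$, attach $a_i$ to the nearest of the first $2^{j-1}$ actions. This edge has length at most $\delta_{2^{j-1}+1}$. The resulting tree has depth at most $h$ and total squared length at most $h\Phi(D_y)$. Applying Cauchy–Schwarz along its paths in each round, and summing over rounds, proves (11).

By Lemma 8(c), the conditional regret summed over all phases is $O(\Lambda^2)$ times the final value of $\beta$. That value is either the initial one, which is $O(\Lambda K)$, or twice the value in a phase that overflowed. The complement of the good event adds at most $1$ to the regret. It thus suffices to bound $\beta$ in a phase in which some explorer $\ell$ overflows.

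*Adversarial losses.* Here $v_t(a,b)=(y_t(a)-y_t(b))^2$. Hence $D^\ell\le D_y$, and (11) gives $G^\ell\le2h^2\kappa_yT$. By Lemmas 9 and 6, for every $r\ge0$,
$$\beta^2\lesssim\Lambda^8\big(\kappa_yT+Kr^2+K^2N_y(r)\big).$$
Taking square roots, multiplying by $\Lambda^2$ and taking expectations proves the first bound.

*Stochastic losses.* Here $v_t=v$ is constant and $e_t(a^*)\le0$. By Lemma 8(a), the action $a^*$ is never demoted, and $\sum_t\langle p_t,\Delta\rangle\le10R$. Taking $S=\{a,a^*\}$ in the definition of $\kappa_{\rm sto}$ gives $v(a,a^*)\le\kappa_{\rm sto}\Delta(a)/2$. Choosing $o=a^*$ therefore yields
$$G^\ell\le5R\,\kappa_{\rm sto}.$$

If $a$ is live for explorer $\ell$ during $\tau$ rounds, Lemma 8 gives
$$\tau\Delta(a)=X_\tau(a)-X_\tau(a^*)\le39\cdot2^\ell R .$$
Consequently $D^\ell\le39R\,D_{\rm sto}$. Apply Lemma 9, and Lemma 6 with $r=0$. Since $R=\Lambda\beta$, we obtain
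$$\beta^2\lesssim\Lambda^7\beta\,\kappa_{\rm sto}+\Lambda^8K^3 .$$
Thus $\beta\lesssim\Lambda^7\kappa_{\rm sto}+\Lambda^4K^{3/2}$, which proves the second bound. ∎

## Appendix E. Proofs of Section 7

**Proof of Theorem 10.** For $m>2$, run Algorithm 1 and fill each extra slot with one of its two actions, chosen uniformly. This leaves the expected loss unchanged.

(a) Theorem 7 with $r=\sqrt T$ gives $\tilde O(\sqrt{KT})$. With $r^2=\sqrt{K\kappa T}$, we have $N_y(r)\le\sqrt{\kappa T/K}$, and the theorem gives $\tilde O\big(\sqrt{\kappa T}+(K^3\kappa T)^{1/4}\big)$. This proves all three upper bounds.

For the lower bounds, note that the sequences of Proposition 2 satisfy $\Phi(D_y)\le k\min\{T,Kk\}$.

- In the first regime, take $k=\lfloor\kappa\rfloor$. Then $\kappa_y\le\kappa$ and $T_*\ge T/2$.
- In the second, take $k=\lfloor\sqrt{\kappa T/K}\rfloor$. Then $2\le k\le K$, $Kk\le T$ and $\Phi(D_y)\le Kk^2\le\kappa T$. Moreover, $K\sqrt k\gtrsim(K^3\kappa T)^{1/4}$.
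- In the third, apply Proposition 1 with all nonzero distances equal to $\sqrt{\kappa/K}$.

(b) On $\mathcal Y_{k,\sigma}$ we have $\kappa_y\le\max\{k,\sigma^2K\}$ and $N_y(\sigma\sqrt T)\le k$. Theorem 7, with $r=\sigma\sqrt T$ or $r=\sqrt T$, gives the upper bound.

For the lower bound, Proposition 1 applied to $k$ groups of duplicates at mutual distance $1$ gives the term $\sqrt{kT}$. Applied with all distances equal to $\sigma$, it gives $\sigma\sqrt{KT}$. Proposition 2 gives $\min\{\sqrt{KT},K\sqrt k\}$. The largest of these three terms has the stated order. ∎

**Proof of Corollary 11.** By Theorem 7, it suffices to show that $\kappa_y\le K_{\rm eff}$ and $\kappa_{\rm sto}\le2K^{\rm sto}_{\rm eff}$. Fix $S$ with $|S|\ge2$.

Let $j$ be the first level with $|V_j|\ge|S|$. Two members $a,b$ of $S$ share an ancestor at level $j-1$. So $|S|\,D_y(a,b)\le|V_j|\sigma_j^2T\le K_{\rm eff}T$, which proves the first inequality.

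For the second, let $\theta$ be the minimum of $D_{\rm sto}$ over pairs in $S$. Consider a node at level $j-1$ with $c\ge2$ children whose subtrees meet $S$. At least $c-1$ of these children $u$ have $\Delta(u)>0$. Comparing a member of $S$ below such a $u$ with one below another child gives $\theta\le\sigma_j^2/\Delta(u)$.

The numbers $c-1$ sum to $|S|-1$ over all such nodes. Therefore
$$(|S|-1)\,\theta\le\sum_j\sigma_j^2\sum_{u\in V_j:\,\Delta(u)>0}\frac1{\Delta(u)}\le K^{\rm sto}_{\rm eff},$$
and $|S|\le2(|S|-1)$ completes the proof. ∎
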